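\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\He}{\mathcal H}

\title{The H\'enon Family and Strange Attractors in Passive Bipedal Walking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Poincar\'e-Bendixson theorem for planar hybrid systems explains why a rimless wheel settles into periodic motion. For the passive compass biped, simulations have shown period doubling and chaos since the 1990s. We study the full nonlinear model, ignoring foot scuffing as is customary, for legs that are light and nearly balanced about the hip and for very shallow slopes. We prove that its Poincar\'e map can approximate the H\'enon family of any Jacobian $b<3$ arbitrarily well, with the slope as the parameter. For an open set of such bipeds we deduce a connected family of gaits of all periods $2^j$, a strange attractor for a positive-measure set of slopes, and slopes with infinitely many stable gaits. The proofs use no computer.
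\end{abstract}
\maketitle

\section{Introduction}

T. McGeer showed in 1990 that a two-legged machine with no motor and no controller can walk stably down a ramp \cite{McG}. A few years later, Goswami, Thuilot and Espiau \cite{GTE} and Garcia, Chatterjee, Ruina and Coleman \cite{GCRC} simulated the \emph{compass biped}, which consists of two rigid legs hinged at the hip. As the slope grows, the steady gait turns into a limp, its period doubles repeatedly, and the machine finally walks on without ever seeming to repeat a step. This route to chaos has become a standard example in the study of locomotion.

A walker is a hybrid system: its state follows a smooth flow until a foot lands, and then jumps. Clark, Bloch and Colombo \cite{CBC} proved a Poincar\'e-Bendixson theorem for planar hybrid systems and used it to obtain periodic motions of the rimless wheel, a walker whose legs are locked together. In higher dimensions their method gives only the determinant of the derivative of the Poincar\'e map, a limitation they point out. Unlocking the hip gives the compass biped, and one would like to know what its limit sets can be.

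Few rigorous answers are available, because the Poincar\'e map has no closed form. Makarenkov \cite{Mak} justified the existence and stability of the small-slope gait of \cite{GCRC}. Li and Yang \cite{LY} found topological horseshoes in the same model with the help of a computer, although a horseshoe need not attract a set of positive measure. Obayashi, Aoi, Tsuchiya and Kokubu \cite{OATK} explained, by numerics and linearization, how passage near the upright equilibrium stretches and folds the Poincar\'e section. We know of no earlier proof that a passive walker has a period-doubling cascade or a chaotic attractor.

In this work we show that the H\'enon family is a limit of the Poincar\'e maps of compass bipeds (Theorem \ref{th:main}). Its Jacobian, which can be any number $b<3$, is set by the mass distribution. Its other parameter is an increasing affine function of the slope. It follows that, for an open set of bipeds, changing the slope alone produces a stable gait and any prescribed number of period doublings, a connected family of gaits of all periods $2^j$, a strange attractor for a positive-measure set of slopes, and infinitely many coexisting stable gaits (Theorems \ref{th:cascade}, \ref{th:SRB} and \ref{th:sinks}). So neither the periodicity of limit sets nor the finiteness of stable gaits survives the unlocking of the hip.

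We use the exact equations of motion, the usual plastic impact law, and the usual convention that scuffing is ignored as the legs pass each other. The result is asymptotic in the design. The legs are light, and their centers of mass are close to the hip, as with counterweighted legs, so that they swing with a small frequency $\omega$. The slope and the step length are exponentially small in $1/\omega$. The particular mass distributions simulated in \cite{GCRC,GTE} are not covered.

The mechanism is the following. On the least slope at which a rimless wheel keeps rolling, the stance leg lingers near the vertical, and the duration of a step is very sensitive to the energy. We arrange for the foot to land at the end of its forward swing, where step length has a quadratic maximum as a function of duration. This gives stretching and folding, and the inertia of the legs then sets the Jacobian. The cube-root relation between step length and slope is taken from \cite{GCRC}, and the role of the upright equilibrium was identified in \cite{OATK}. Rescaling a return map to the H\'enon family is a classical device in the theory of homoclinic tangencies \cite{PT}.

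Section \ref{sec:model} describes the biped as a hybrid system, and Section \ref{sec:swing} gives the estimates for one swing. Section \ref{sec:henon} constructs the Poincar\'e map and proves the main theorem. Section \ref{sec:stab} treats the stability and bifurcation of periodic gaits, and Section \ref{sec:chaos} applies the main theorem to chaotic walking. Appendix \ref{app} states the results we quote from smooth dynamics.

\section{The Compass Biped as a Hybrid System}\label{sec:model}

The biped has a hip mass and two identical rigid legs with point feet, joined by a frictionless hinge. Leg length, total mass and gravity are all $1$. We use axes along and normal to a ramp of slope $\gamma$, so gravity is $(\sin\gamma,-\cos\gamma)$. Put $d(\alpha)=(\sin\alpha,-\cos\alpha)$ and $n(\alpha)=(\cos\alpha,\sin\alpha)$. If the hip is at $H$, a leg at angle $\alpha$ has its foot at $H+d(\alpha)$.

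Let $\beta>0$ be the moment of inertia of a leg about the hip, and write its first moment of mass about the hip as $s(\alpha)=\beta\,(k\,d(\alpha)+p\,n(\alpha))$. Thus $p$ measures the fore-aft offset of its center of mass. We call $(\beta,k,p)$ the \emph{design}. Every design with $2\beta(k^2+p^2)<1$ comes from a mass distribution: give each leg a mass between $\beta(k^2+p^2)$ and $1/2$. With leg angles $\alpha_1,\alpha_2$, the kinetic energy is
\begin{equation}\label{eq:kin}
\tfrac12|\dot H|^2+\sum_{i=1,2}\left(\tfrac12\beta\dot\alpha_i^2+\dot\alpha_i\,s'(\alpha_i)\cdot\dot H\right).
\end{equation}
Define
\[
c(\alpha)=k\cos\alpha-p\sin\alpha,\qquad J=1+\beta-2\beta k,
\]
so that $s'(\alpha)\cdot n(\tilde\alpha)=\beta c(\alpha-\tilde\alpha)$.

During a step the stance foot is at the origin. Let the stance leg have angle $-\theta$ and the swing leg angle $\phi$. Then $H=(\sin\theta,\cos\theta)$, $\dot H=\dot\theta\,n(-\theta)$, and the Lagrangian is
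\[
\tfrac12J\dot\theta^2+\beta c(\theta+\phi)\dot\theta\dot\phi+\tfrac12\beta\dot\phi^2-\cos(\theta+\gamma)+\beta c(-\theta-\gamma)+\beta c(\phi-\gamma).
\]
The continuous dynamics on $\mathcal X=(-\frac\pi2,\frac\pi2)^2\times\mathbb R^2$ are therefore
\begin{equation}\label{eq:eom}
\begin{split}
J\ddot\theta+\beta c(\theta+\phi)\ddot\phi+\beta c'(\theta+\phi)\dot\phi^2&=\sin(\theta+\gamma)-\beta c'(-\theta-\gamma),\\
\ddot\phi+c(\theta+\phi)\ddot\theta+c'(\theta+\phi)\dot\theta^2&=c'(\phi-\gamma).
\end{split}
\end{equation}
The step ends when the swing foot comes down on the ramp ahead of the stance foot. As in \cite{OATK}, the impact surface is
\[
S=\{\theta=\phi>0,\ \dot\theta>\dot\phi\},
\]
and other contacts of the swing foot (scuffing) are ignored.

The impact is plastic, and the trailing foot leaves without an impulse. Equivalently, the new velocity is the orthogonal projection, with respect to \eqref{eq:kin}, of the old one onto the velocities that fix the new foot. Suppose $\theta^-=\phi^-=\delta$ and let leg $1$ be the trailing leg. These velocities $(\dot H,\dot\alpha_1,\dot\alpha_2)$ are spanned by $(n(\delta),0,-1)$ and $(0,1,0)$. Pairing with these two vectors and relabeling the legs gives the impact map $\Delta$. It sets $\theta^+=\phi^+=-\delta$ and
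\begin{equation}\label{eq:impact}
\begin{split}
J\dot\theta^++\beta c(-2\delta)\dot\phi^+&=(1-2\beta k)\cos(2\delta)\,\dot\theta^--\beta(1-k)\dot\phi^-,\\
c(-2\delta)\dot\theta^++\dot\phi^+&=-(1-k)\dot\theta^-.
\end{split}
\end{equation}
The matrix on the right has determinant $-\beta(1-k)^2$, so $\Delta$ is injective when $k\ne1$. The model of \cite{GCRC} is the case $k=1$, $p=0$, $\beta\to0$.

\begin{definition}
Let $\Sigma=\{\theta=\phi<0,\ \dot\theta>\dot\phi\}$. The \emph{Poincar\'e map} $P$ follows a point of $\Sigma$ until it first meets $S$, and then applies $\Delta$. A \emph{gait of period $n$} is an orbit of $P$ of least period $n$. It is \emph{stable} if all its multipliers have modulus less than $1$.
\end{definition}

The next formula is the determinant formula of \cite[Section 5]{CBC}, written with the Liouville volume.

\begin{proposition}\label{pr:det}
Let $\mu(\alpha)=J-\beta c(\alpha)^2$. Suppose a step starts at $\theta=-\delta$, ends at time $T$ at $\theta=\delta'$, and $T$ is smooth near the initial state. In the coordinates $(\delta,\dot\theta,\dot\phi)$,
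\[
|\det DP|=\beta(1-k)^2\,\frac{\mu(-2\delta)}{\mu(2\delta')\mu(-2\delta')}\cdot\frac{(\dot\theta-\dot\phi)(0)}{(\dot\theta-\dot\phi)(T^-)} .
\]
\end{proposition}
\begin{proof}
The flow preserves the volume $\mu(\theta+\phi)\,d\theta\,d\phi\,d\dot\theta\,d\dot\phi$. Hence the transition from $\Sigma$ to $S$ preserves the flux $\mu(\theta+\phi)(\dot\theta-\dot\phi)\,d\theta\,d\dot\theta\,d\dot\phi$. By \eqref{eq:impact}, $\Delta$ contributes the factor $\beta(1-k)^2/\mu(-2\delta')$.
\end{proof}

\section{Properties of the Swing Phase}\label{sec:swing}

Fix $R,B>0$ and put $\sigma=R/4$. For small $\omega>0$ let
\begin{equation}\label{eq:scale}
\begin{gathered}
T_0=2\pi/\omega,\qquad \eps=e^{-T_0/2},\\
(\beta,k,p)=(\eps^2B,\ \omega^2,\ \eps\sigma),\qquad \gamma=\eps^3\Gamma,\qquad(\theta,\phi)=(\eps x,\eps y).
\end{gathered}
\end{equation}
Note that $\eps\omega^{-j}\to0$ for every $j$. We allow the state and $\Gamma$ to be complex, so that bounds on derivatives will follow from Cauchy's estimates. Limits in this section are taken as $\omega\to0$. They are uniform for $\Gamma$ in a compact subset of $\mathbb C$ and $(R,B)$ in a compact subset of $(0,\infty)^2$.

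\begin{lemma}\label{le:normal}
Fix $M>0$. On the region where $|x|$, $|\dot x|$, $\omega^2|y|$ and $\omega^2|\dot y|$ are at most $M$, equations \eqref{eq:eom} take the form
\begin{equation}\label{eq:normal}
\ddot x=x+\eps^2\big(N(x)+O(\omega^2)\big),\qquad \ddot y=-\sigma-\omega^2(x+y)+O(\eps),
\end{equation}
with holomorphic error terms, where $N(x)=\Gamma+B\sigma-Bx-x^3/6$.
\end{lemma}
\begin{proof}
For $\alpha=O(\eps\omega^{-2})$ we have
\[
c(\alpha)=\omega^2+O(\eps^2\omega^{-2}),\qquad c'(\alpha)=-\omega^2\alpha-\eps\sigma+O(\eps^3\omega^{-4})=O(\eps).
\]
After division by $\eps$, equations \eqref{eq:eom} become
\begin{align*}
\big(1+\eps^2B+O(\eps^2\omega^2)\big)\ddot x+O(\eps^2\omega^2)\,\ddot y&=x+\eps^2\big(\Gamma+B\sigma-x^3/6+O(\omega^2)\big),\\
\big(\omega^2+O(\eps)\big)\ddot x+\ddot y&=-\sigma-\omega^2y+O(\eps).
\end{align*}
The matrix on the left tends to the identity and the right sides are bounded. Hence $\ddot x$ and $\ddot y$ are bounded, and $\ddot x=x+O(\eps^2)$. Substituting this back gives \eqref{eq:normal}.
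\end{proof}

Define
\[
q(A)=\int_0^\infty e^{-u}N(-Ae^{-u})\,du=\Gamma+B\sigma+\frac{BA}2+\frac{A^3}{24}.
\]
On the hyperplane $\theta=\phi$ we use the coordinates $(A,v,E)$ given by
\begin{equation}\label{eq:coords}
x=y=-A,\qquad \dot y=-v,\qquad \dot x=A+\eps^2\big(2E-q(A)\big).
\end{equation}
Here $E$ measures the speed of the stance leg in excess of what it needs to reach the vertical. Initial states will be taken in the polydisc
\[
\D=\left\{(A,v,E)\in\mathbb C^3:\ \Big|\frac AR-1\Big|,\ \Big|\frac vR-1\Big|,\ \Big|\frac{E}{Re^4}-1\Big|\le\frac1{100}\right\}.
\]

\begin{proposition}\label{pr:swing}
For small $\omega$, the solution starting at a point of $\D$ exists for $0\le t\le T_0$. Uniformly there,
\begin{equation}\label{eq:long}
\begin{split}
\dot x-x&=2Ae^{-t}+O(\eps^2),\\
\dot x+x&=\big(2E+O(\omega^2)\big)e^{t-T_0}+O(\eps^2),\\
(y,\dot y)&=(y_0,\dot y_0)+O(\omega),
\end{split}
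\end{equation}
where
\[
y_0(t)=-A\cos\omega t-\frac v\omega\sin\omega t-\frac{\sigma}{\omega^2}(1-\cos\omega t).
\]
The solution continues holomorphically to the times $t=T_0-r$, with $r$ in any fixed complex disc about $0$. Uniformly on that disc and on $\D$,
\begin{equation}\label{eq:end}
x\to Ee^{-r},\qquad y\to-A+vr-\frac{\sigma r^2}2,\qquad \frac{\dot x-x}{\eps^2}\to2Ae^{r}+q(-Ee^{-r}).
\end{equation}
\end{proposition}
\begin{proof}
Take $M>\max_\D(|A|+|E|)+2\sigma+1$, and consider the times $t\le T_0$ up to which the solution stays in the region of Lemma \ref{le:normal}. The functions $w_\pm=\dot x\pm x$ satisfy
\[
\dot w_\pm=\pm w_\pm+\eps^2\tilde N(t),\qquad w_+(0)=\eps^2(2E-q(A)),\qquad w_-(0)=2A+O(\eps^2),
\]
where $\tilde N=N(x)+O(\omega^2)$ is bounded. This gives the first line of \eqref{eq:long}, and also $w_+=O(\eps^2e^t)$. Therefore $x=-Ae^{-t}+O(\eps^2e^t)$, and
\[
\tilde N(t)=N(-Ae^{-t})+O(\eps^2e^t+\omega^2).
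\]
It follows that $\int_0^te^{-u}\tilde N(u)\,du=q(A)+O(e^{-t}+\eps^2T_0+\omega^2)$. Since $\eps^2=e^{-T_0}$, variation of constants gives the second line of \eqref{eq:long}.

In particular $\int_0^t|x|$ is bounded. By \eqref{eq:normal},
\[
y(t)-y_0(t)=\int_0^t\frac{\sin\omega(t-u)}{\omega}\big(-\omega^2x(u)+O(\eps)\big)\,du,
\]
and this formula and its derivative give the third line. The constants in these estimates depend on $M$, but all the errors tend to zero. Thus $|x|,|\dot x|\le|A|+|E|+o(1)$, $\omega^2|y|\le2\sigma+o(1)$ and $\omega^2|\dot y|=o(1)$. The solution cannot leave the region, and \eqref{eq:long} holds on all of $[0,T_0]$.

Put $W=w_-/\eps^2$. At time $T_0$ we have $(x,y,\dot y)\to(E,-A,-v)$. By dominated convergence,
\[
W(T_0)=w_-(0)+\int_0^{T_0}e^{-u}\tilde N(T_0-u)\,du\to2A+q(-E).
\]
In the variables $(x,W,y,\dot y)$, the system \eqref{eq:normal} converges uniformly on bounded complex sets to
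\[
\dot x=x,\qquad\dot W=-W+N(x),\qquad\ddot y=-\sigma .
\]
The right sides of \eqref{eq:end} form the entire solution of this system with the limiting data at $r=0$. Continuous dependence for holomorphic differential equations finishes the proof.
\end{proof}

\section{The H\'enon Family as a Limit of Poincar\'e Maps}\label{sec:henon}

\subsection{Existence and limit of the Poincar\'e map}

By \eqref{eq:end}, the limit of $y-x$ at time $T_0-r$ is
\[
g(r)=-A+vr-\frac{\sigma r^2}{2}-Ee^{-r}.
\]
At the center of $\D$ we have $g(4+u)=R(1-u^2/8-e^{-u})$. So on all of $\D$, for $|u|=1/2$,
\begin{equation}\label{eq:rouche}
\Big|\frac{g(4+u)}R-u\Big|\le\frac1{32}+\Big(e^{1/2}-\frac32\Big)+\frac{1+4.5+e^{1/2}}{100}<0.3 .
\end{equation}
By Rouch\'e's theorem, $g$ has exactly one zero $\tau=\tau(A,v,E)$ with $|\tau-4|<1/2$, and this zero is simple.

\begin{theorem}\label{th:reduced}
Let the design and slope be given by \eqref{eq:scale}. For small $\omega$ and real $\Gamma$, the map $P$ is defined on the real points of $\D$ and is an analytic embedding of them into $\Sigma$. It extends holomorphically in $(A,v,E,\Gamma)$. As $\omega\to0$ it converges, uniformly on $\D$ and locally uniformly in $(\Gamma,R,B)$, to the map $P_0(A,v,E)=(A',v',E')$ given by
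\begin{equation}\label{eq:reduced}
\begin{split}
A'&=v'=Ee^{-\tau}=-A+v\tau-\frac{\sigma\tau^2}2,\\
E'&=Ae^{\tau}+\Gamma+B\sigma-A'^3-\frac B2\,(A'-v+\sigma\tau).
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
\emph{The impact time.} For small $\omega$, the function $g_\omega(r)=(y-x)(T_0-r)$ also satisfies \eqref{eq:rouche} with the final bound $0.3$. So it has a single simple zero $\tau_\omega$ with $|\tau_\omega-4|<1/2$. The formula $\tau_\omega=\frac1{2\pi i}\oint r\,g_\omega'/g_\omega\,dr$ shows that $\tau_\omega$ is holomorphic in the data and tends uniformly to $\tau$. Put $T=T_0-\tau_\omega$.

For real data, $g_\omega(3.5)<0<g_\omega(4.5)$. Hence $\tau_\omega$ is real and $(\dot x-\dot y)(T)=g_\omega'(\tau_\omega)>0$. Also $x(T)\to Ee^{-\tau}>0$. Thus the trajectory lies in $S$ at time $T$.

\emph{There is no earlier impact.} With $\ell=(2/\omega)\sin(\omega t/2)\ge0$ we can write
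\[
y_0(t)=-A-v\ell\cos(\omega t/2)-\tfrac12(\sigma-A\omega^2)\ell^2 .
\]
For $t\le T_0/2$ this is at most $-A$. For $T_0/2\le t\le T_0-20$ we have $\ell\ge\frac2\pi(T_0-t)>12$. Since $v\le1.01R$ and $\sigma=R/4$, again $y_0\le-A$. By \eqref{eq:long}, $y<0$ on $[0,T_0-20]$, so $S$ is not met during this time.

On $[T_0-20,T_0]$ we have $\ddot y-\ddot x\to-\sigma-Ee^{-r}<0$, so $y-x$ is strictly concave there. A strictly concave function has at most one zero at which its derivative is negative. Hence $T$ is the first impact time.

\emph{The impact.} Write $(A',v',E')$ now for the exact image, so that $A'=x(T)\to Ee^{-\tau}$. By \eqref{eq:end},
\[
\dot x^-=A'+\eps^2\big(2Ae^\tau+q(-A')+o(1)\big),\qquad\dot y^-=-v+\sigma\tau+o(1).
\]
In \eqref{eq:impact} we have $\delta=\eps A'$ and $c(-2\delta)=\omega^2+O(\eps^2)$. Solving gives
\[
\dot x^+=\dot x^--\eps^2\big(2A'^2\dot x^-+B(\dot x^-+\dot y^-)+O(\omega^2)\big),\qquad\dot y^+=-\dot x^-+O(\eps^2).
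\]
Comparison with \eqref{eq:coords} yields $v'=A'+o(1)$ and
\[
2E'-q(A')=2Ae^\tau+q(-A')-2A'^3-B(A'-v+\sigma\tau)+o(1).
\]
Since $q(A')+q(-A')=2(\Gamma+B\sigma)$, this is \eqref{eq:reduced}. The computation holds for complex data. For real data it shows that the image lies in $\Sigma$.

\emph{The map is an embedding.} It is a local diffeomorphism by Proposition \ref{pr:det}. Suppose two initial states have the same image. As $\Delta$ is injective, they reach the same point of $S$, at times that differ by less than $1$. So one of them is the state of the other at a time $t\in[0,1)$. On this interval \eqref{eq:long} gives $\dot y-\dot x=-v-\sigma t-Ae^{-t}+o(1)<0$. Both states have $x=y$, so $t=0$.
\end{proof}

\begin{remark}
These steps are consistent with a ramp that can only push. The acceleration of the center of mass is $O(\eps)$, so the ground force balances the weight up to $O(\eps)$. The impulse at impact has normal component $2\eps^2A'^2(1+o(1))$ and tangential component $O(\eps^3)$. Any fixed positive coefficient of friction therefore prevents slipping when $\omega$ is small. The trailing foot rises after impact, because $\dot\theta^+>\dot\phi^+$.
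\end{remark}

\subsection{Rescaling the limit map}

We write the H\'enon family, with a third direction that is collapsed, as
\[
\He_{a,b}(U,V,Z)=(a-U^2-V,\ bU,\ 0).
\]
Given $b<3$ and a small $\lambda>0$, put $m=b/3$ and $h=(m+3)/2$, and choose
\begin{equation}\label{eq:tune}
\begin{gathered}
R^2=\frac{8e^4}{3\lambda},\qquad B=8e^4(1-m),\\
\Gamma=B\sigma+R^3\Big(1+\frac{3\lambda^2\nu}8\Big),\qquad\text{where }2\nu=a-h^2+(1+b)h .
\end{gathered}
\end{equation}
The condition $b<3$ says that $B>0$. The parameter $a$ enters only through $\Gamma$, that is, through the slope. Define affine coordinates $(X,Y,Z)$, and then $(U,V,Z)$, by
\begin{equation}\label{eq:zoom}
\begin{gathered}
E=Re^4(1+\lambda X),\qquad A=R\Big(1+\frac{\lambda^2Y}8\Big),\qquad v=A+R\lambda^3Z,\\
U=-X-h,\qquad V=3(\nu-X-Y)-bh .
\end{gathered}
\end{equation}
For small $\lambda$, a bounded set in $(U,V,Z,a)$ corresponds to states in the interior of $\D$.

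\begin{lemma}\label{le:zoom}
In the coordinates $(U,V,Z)$ we have $P_0=\He_{a,b}+O(\lambda)$, uniformly for bounded complex $(U,V,Z,a)$ and for $b$ in a compact subset of $(-\infty,3)$.
\end{lemma}
\begin{proof}
Put $\tau=4+u$. The first line of \eqref{eq:reduced} reads
\[
\frac{A'}R=(1+\lambda X)e^{-u}=1-\frac{u^2}8+(3+u)\frac{\lambda^2Y}8+(4+u)\lambda^3Z .
\]
At $\lambda=0$ the second equality has the simple root $u=0$, so $u=\lambda X+O(\lambda^2)$. The last expression then gives
\[
Y'=3Y-X^2+O(\lambda),
\]
and $v'=A'$ gives $Z'=0$. The second line of \eqref{eq:reduced} can be written as
\[
E'=Ae^{4+u}+\big(\Gamma-B\sigma-A'^3\big)-\frac{B\sigma u}2-\frac B2(A'-v).
\]
By \eqref{eq:tune}, $3\lambda^2R^3/8=\lambda Re^4$ and $B\sigma/2=(1-m)Re^4$. After division by $Re^4$, the four terms on the right are, up to $O(\lambda^2)$,
\[
1+\lambda X,\qquad\lambda(\nu-Y'),\qquad-(1-m)\lambda X,\qquad0 .
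\]
Thus $X'=mX+\nu-Y'+O(\lambda)$. Up to $O(\lambda)$ we conclude that $V'=-3mX-bh=bU$ and
\begin{align*}
U'&=-X^2-mX+3Y-\nu-h\\
&=-(X+h)^2+h^2+2\nu-(1+b)h-V=a-U^2-V .\qedhere
\end{align*}
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Let $b<3$, $\rho>0$, $\eta>0$ and $j\in\mathbb N$. There is a nonempty open set of designs, of the form \eqref{eq:scale} with $\omega$ small, each of which has the following property. There are an increasing affine function $a\mapsto\gamma(a)$, positive on $[-\rho,\rho]$, and polynomial coordinates $(U,V,Z)$ on the hyperplane $\theta=\phi$, depending polynomially on $a$, such that:
\begin{enumerate}
\item on the slope $\gamma(a)$, $|a|\le\rho$, the Poincar\'e map is defined on the cube $[-\rho,\rho]^3$ and is given there by an analytic embedding $G_a$;
\item $\|G_a-\He_{a,b}\|_{C^j}<\eta$ as functions of $(U,V,Z,a)\in[-\rho,\rho]^4$;
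\item $\beta<|\det DG_a|<3\beta$ on the cube.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the design and slope from \eqref{eq:scale} and \eqref{eq:tune}, and the coordinates from \eqref{eq:coords} and \eqref{eq:zoom}. Work on the complex polydisc of radius $\rho+1$ in $(U,V,Z,a)$. First choose $\lambda$ small, so that $P_0$ is close to $\He_{a,b}$ by Lemma \ref{le:zoom}. This fixes $R$, $B$, a compact range of $\Gamma$ and the affine maps \eqref{eq:zoom}. Then choose $\omega$ small, so that $P$ is close to $P_0$ in these coordinates by Theorem \ref{th:reduced}. This proves (1), and Cauchy's estimates give (2).

Our changes of coordinates have constant Jacobian, so Proposition \ref{pr:det} computes $|\det DG_a|$. As $\omega\to0$, we have $k\to0$, $\mu\to1$, and
\[
\frac{(\dot\theta-\dot\phi)(0)}{(\dot\theta-\dot\phi)(T^-)}\to\frac{A+v}{A'+v-\sigma\tau}=2+O(\lambda).
\]
This proves (3).

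All the estimates are locally uniform in $(\lambda,b)$, and $\He_{a,b}$ is continuous in $b$. So the conclusions hold for all triples $(\omega,\lambda,\tilde b)$ in some open set, with $\tilde b$ near $b$ used in the construction. The map $(\omega,\lambda,\tilde b)\mapsto(\beta,k,p)$ is a diffeomorphism onto an open set, and $2\beta(k^2+p^2)<1$ when $\omega$ is small.
\end{proof}

\begin{remark}
For small angles, the condition of \cite[Section 7]{CBC} under which a rimless wheel with half-angle $\delta$ keeps rolling is $\gamma>\delta^3$ to leading order. Our steps have $\gamma/\delta^3=1+O(\lambda)$, so they occur at that threshold.
\end{remark}

\section{Stability of Periodic Gaits}\label{sec:stab}

Since $\beta$ is small, every gait in the cube passes the determinant test of \cite{CBC}, whether it is stable or not. Theorem \ref{th:main} gives access to the individual multipliers. From now on we take $b$ close to $0$.

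\begin{definition}
A biped is \emph{$\eta$-quadratic} if it satisfies the conclusions of Theorem \ref{th:main} with $b=0$, $\rho=10$, $j=5$ and tolerance $\eta$.
\end{definition}

For each $\eta>0$ there is an open set of such bipeds. Let $\B=[-4,4]\times[-\frac1{10},\frac1{10}]^2$ and write $G_a=\He_{a,0}+(e_1,e_2,e_3)$. As $D\He_{a,0}$ has rank one, $DG_a$ multiplies areas by at most $O(\eta)$. We first describe the steep end of our range of slopes, following the familiar picture for the H\'enon map \cite{DN}.

\begin{lemma}\label{le:horseshoe}
Let the biped be $\eta$-quadratic with $\eta$ small, and let $8\le a\le9$. On the maximal invariant set in $\B$, the map $G_a$ is conjugate to the full shift on two symbols. Each periodic orbit in $\B$ has one real multiplier of modulus greater than $1$ and two multipliers of modulus less than $1$.
\end{lemma}
\begin{proof}
A sequence $z_i=(U_i,V_i,Z_i)\in\B$, $i\in\mathbb Z$, is an orbit exactly when, for some signs $\kappa_i$,
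\[
U_i=\kappa_i\sqrt{a-U_{i+1}-V_i+e_1(z_i)},\qquad(V_i,Z_i)=(e_2,e_3)(z_{i-1}).
\]
The radicand lies between $3.8$ and $13.2$. For fixed signs, the right sides therefore define a map of $\B^{\mathbb Z}$ into itself, with Lipschitz constant at most $(2+O(\eta))/3.8<1$ in the supremum norm. So each sequence of signs belongs to exactly one orbit. The coding by signs is a continuous bijection of compact spaces, hence a conjugacy.

Along these orbits $|U|>1.9$. Hence $DG_a$ preserves the cone $|\xi_2|,|\xi_3|\le|\xi_1|$ and at least doubles $|\xi_1|$ on it. A periodic orbit thus has a real eigenvector in the cone, with a multiplier of modulus greater than $1$. Because areas are contracted, the other two multipliers have modulus less than $1$.
\end{proof}

Let $a_0=-\frac14<a_1=\frac34<a_2=\frac54<\cdots$ be the bifurcation values of the quadratic family, as in Theorem \ref{th:quad}. The index argument below follows Yorke and Alligood \cite{YA} and Franks \cite{Fr}.

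\begin{theorem}\label{th:cascade}
Consider an $\eta$-quadratic biped.
\begin{enumerate}
\item Given $n$, if $\eta$ is small enough there are slopes $\gamma_0<\dots<\gamma_n$ with the following properties. A stable gait of period $1$ is born in a saddle-node bifurcation at $\gamma_0$. For $0\le j<n$ there is a stable gait of period $2^j$ on $(\gamma_j,\gamma_{j+1})$, which gives rise to the next one in a supercritical period doubling at $\gamma_{j+1}$. As $\eta\to0$,
\[
\frac{\gamma_j-\gamma_{j-1}}{\gamma_{j+1}-\gamma_j}\to\frac{a_j-a_{j-1}}{a_{j+1}-a_j}\qquad(0<j<n).
\]
\item If $\eta$ is small enough, there is a connected set of pairs (slope, periodic point of $P$) that contains this stable gait of period $1$ and a gait of period $2^j$ for every $j\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The line $V=Z=0$ is invariant under $\He_{a,0}$ and carries the quadratic family. The two transverse multipliers of each periodic orbit are zero. By Theorem \ref{th:quad}, $\He_{a,0}$ has the stated bifurcations at $a_0,\dots,a_n$, and they are nondegenerate. Finitely many such bifurcations, together with the compact arcs of hyperbolic orbits that join them, persist under $C^5$-small perturbations \cite{Kuz}. The affine function $\gamma(a)$ preserves ratios of differences.

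(2) Let $-1\le a\le9$. A periodic orbit in $\B$ avoids $\partial\B$: it has $|V|,|Z|\le\eta$, and $|U|=4$ would imply $U'<-4$. For $a=-1$ there is no periodic orbit in $\B$, since $U'-U\le-\frac34+\frac1{10}+\eta<0$. The fixed point equations determine $(a,V,Z)$ as a function of $U$ that is $C^2$-close to $(U+U^2,0,0)$. So the fixed points form one arc, with both ends at $a=9$.

Let $n=2^j$ with $j\ge1$, and let $K$ be the compact set of pairs $(a,z)$ such that $G_a^n(z)=z$ and the orbit of $z$ lies in $\B$. Let $K_j$ be the component of $K$ containing the arc of fixed points. By Lemma \ref{le:horseshoe}, $K$ has finitely many points with $a=9$. Hence some open and closed subset of $K$ contains $K_j$ and has the same points as $K_j$ at $a=9$. Apply homotopy invariance of the fixed point index to this subset. As it is empty at $a=-1$,
\[
\sum_{(9,z)\in K_j}\operatorname{sign}\det\big(I-DG_9^n(z)\big)=0 .
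\]
If the least period of $z$ is a proper divisor of $n$, the expanding eigenvalue of $DG_9^n(z)$ is the square of a real number. It then exceeds $1$, and the term equals $-1$. The sum is not empty, so $K_j$ contains a point of least period $n$. The union of the sets $K_j$ is the required connected set.
\end{proof}

\begin{remark}
The limiting ratios in (1) tend to Feigenbaum's constant $4.669\ldots$ as $j\to\infty$; see \cite{Lyu}. In view of \cite{CEK} one expects exact Feigenbaum scaling for each fixed biped. That is not proved here.
\end{remark}

\section{Application to Chaotic Walking}\label{sec:chaos}

An \emph{SRB measure} is an invariant probability measure that has a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. By a \emph{strange attractor} we mean an attracting set that carries such a measure.

\begin{theorem}\label{th:SRB}
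Let the biped be $\eta$-quadratic with $\eta$ small. For a set of slopes of positive Lebesgue measure, $P$ has a strange attractor with an ergodic SRB measure. On each such slope, a set of initial states of positive volume walks forever inside a compact forward invariant set without equilibria, with steps distributed according to this measure. The limit sets of these states are not periodic orbits.
\end{theorem}
\begin{proof}
We check the hypotheses of Theorem \ref{th:WY} for $F_a(U,V,Z)=a-U^2-V$. Let $U_+(a)=\frac12(\sqrt{1+4a}-1)$ be the positive fixed point of $a-U^2$, and let $a_*=1.5436\ldots$ solve $a^2=a+U_+(a)$. At $a_*$ the critical orbit is
\[
0\mapsto a_*\mapsto-U_+\mapsto U_+,
\]
and $U_+$ is repelling, since $2U_+>1$. Let $I=[-1.7,1.7]$ and let $D$ be the closed disc of radius $\frac1{10}$ in the $(V,Z)$-plane. For $a$ near $a_*$, $F_a$ maps $I\times D$ into the interior of $I$.

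The critical value $a$ has derivative $1$. The continuation of the preperiodic point $a_*$ is $\sqrt{a+U_+(a)}$, whose derivative at $a_*$ is
\[
\frac{1+(1+4a_*)^{-1/2}}{2a_*}<1 .
\]
Also $\partial F_a/\partial V=-1$. By Theorem \ref{th:main}, the maps $G_a$ embed $I\times D$ in its interior, are $C^3$-close to $(F_a,0,0)$, and have Jacobians that vary by a factor of at most $3$. Theorem \ref{th:WY} gives an SRB measure on the attracting set $\bigcap_nG_a^n(I\times D)$ for a positive-measure set of $a$, and hence of slopes.

Since areas are contracted, the other two Lyapunov exponents are negative. By Theorem \ref{th:PS} there is an ergodic SRB measure for which the equidistributed orbits fill a set of positive measure in $\Sigma$. The flow is transverse to $\Sigma$, so these orbits sweep out positive volume in $\mathcal X$. The measure has no atoms, so their limit sets are not periodic orbits. Finally, the closed arcs of trajectories from $I\times D$ to $S$ form a compact forward invariant set. It contains no equilibrium, because each arc crosses $S$ transversely.
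\end{proof}

In this invariant set the impact map is injective, the impact surface is met in a closed cell, and the flow is transverse to that cell and to its image. These are the analogues of the hypotheses of the Poincar\'e-Bendixson theorem in \cite{CBC}, apart from the dimension. Our last result shows that even the stable gaits can fail to be finite in number.

\begin{theorem}\label{th:sinks}
For every $\eta>0$ there is a nonempty open set of $\eta$-quadratic bipeds with the following property. For a residual set of slopes in some interval, the biped has infinitely many stable gaits.
\end{theorem}
\begin{proof}
Fix $b>0$ much smaller than $\eta$, and small enough for Theorem \ref{th:New}. Apply Theorem \ref{th:main} with this $b$, with $\rho=10$ and $j=5$, and with a tolerance $\eta'$ that is small depending on $b$. The resulting bipeds are $\eta$-quadratic. We reduce their Poincar\'e maps to surface diffeomorphisms.

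Choose a smooth function $\chi$, with bounded derivatives of every positive order, such that $\chi(U)=U^2$ for $|U|\le4$ and $\chi(U)\ge4|U|$ for $|U|\ge4$. Then
\[
\Phi(U,V,a)=(a-\chi(U)-V,\ bU,\ a)
\]
satisfies the hypothesis of Theorem \ref{th:graph}. Multiply $G_a-\He_{a,b}$ by a fixed bump function that is supported in $(-10,10)^4$ and equals $1$ on $[-4,4]^4$. Add the result to the $(U,V,Z)$-components of $(\Phi,0)$. The map so obtained preserves $a$ and agrees with $G_a$ on $[-4,4]^4$.

For small $\eta'$, Theorem \ref{th:graph} gives an invariant graph $Z=\zeta(U,V,a)$. On it we obtain a family $\tilde G_a$ of diffeomorphisms of the plane, $C^4$-close to the family defined by $\Phi$. A generically unfolding quadratic homoclinic tangency of a dissipative saddle persists under such a perturbation. By Theorem \ref{th:New}, $\tilde G_a$ has infinitely many hyperbolic sinks for a residual set of $a$ in a subinterval of $[1,3]$.

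At a point of a periodic orbit where $|U|$ is largest, we have $\chi(U)\le4+2|U|$, and so $|U|<4$. The orbit therefore lies where the modified map equals $G_a$. Its multiplier normal to the graph is a product of factors of size $O(\eta')$. Hence each of these sinks is a stable gait.
\end{proof}

For small $\eta$, the bipeds of Theorem \ref{th:sinks} satisfy the conclusions of Theorems \ref{th:cascade} and \ref{th:SRB} as well.

\appendix
\section{Results from Smooth Dynamics}\label{app}

We state the quoted results in the special forms used above.

\begin{theorem}[see \cite{dMvS}, and \cite{LSvS} for transversality]\label{th:quad}
The family $U\mapsto a-U^2$ has a nondegenerate saddle-node bifurcation at $a_0=-1/4$. There are $a_0<a_1<\cdots$ such that on $(a_j,a_{j+1})$ it has an attracting orbit of period $2^j$. At $a_{j+1}$ the multiplier of this orbit crosses $-1$ with nonzero speed, and the next orbit is born in a nondegenerate supercritical period doubling.
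\end{theorem}

The following theorem extends work of Benedicks and Carleson \cite{BC} and Mora and Viana \cite{MV}.

\begin{theorem}[Wang--Young \cite{WY}]\label{th:WY}
Let $I$ be a compact interval, $D$ a closed disc centered at $0\in\mathbb R^2$, and $F_a:I\times D\to I$ a $C^3$ family. Put $f_a=F_a(\cdot,0)$. Assume at $a=a_*$ that:
\begin{enumerate}
\item $f_{a_*}$ maps $I$ into its interior, has negative Schwarzian derivative and only repelling periodic orbits, and has one critical point $u_0$, which is interior, nondegenerate and preperiodic;
\item the critical value of $f_a$ and the continuation of the preperiodic point $f_{a_*}(u_0)$ have different derivatives in $a$;
\item the derivative of $F_{a_*}$ at $(u_0,0)$ in some direction of $D$ is nonzero.
\end{enumerate}
Consider $C^3$ families of embeddings of $I\times D$ into itself whose Jacobians vary by at most a given factor. Every such family that is sufficiently $C^3$-close to $(F_a,0)$ has an SRB measure for a set of parameters of positive Lebesgue measure.
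\end{theorem}

\begin{theorem}[Pugh--Shub \cite{PS}]\label{th:PS}
If a $C^2$ diffeomorphism has a compactly supported SRB measure with no zero Lyapunov exponents, then it has an ergodic one. The points whose forward orbits are equidistributed for that measure form a set of positive Lebesgue measure.
\end{theorem}

\begin{theorem}[Newhouse \cite{New}, Robinson \cite{Rob}; see also \cite{PT}]\label{th:New}
Suppose a $C^4$ family of surface diffeomorphisms generically unfolds, at $a=\bar a$, a quadratic homoclinic tangency of a saddle whose Jacobian has modulus less than $1$. Then arbitrarily near $\bar a$ there are intervals in which a residual set of parameters has infinitely many hyperbolic sinks. For each small $b>0$, the family $(U,V)\mapsto(a-U^2-V,bU)$ has such a tangency with $\bar a$ near $2$. The homoclinic orbit lies in $|U|,|V|<3$, and continues the fold $0\mapsto2\mapsto-2$ of $2-U^2$.
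\end{theorem}

\begin{theorem}[graph transform; see \cite{HPS} and {\cite[Section 4.2]{SSTC}}]\label{th:graph}
Let $\Phi$ be a diffeomorphism of $\mathbb R^3$ such that the derivatives of $\Phi$ and $\Phi^{-1}$ of orders $1$ to $5$ are bounded. Every map of $\mathbb R^3\times\mathbb R$ that is sufficiently close to $(\xi,Z)\mapsto(\Phi(\xi),0)$ in the uniform $C^5$ norm has an invariant graph $Z=\zeta(\xi)$. The $C^4$ norm of $\zeta$ tends to $0$ with the size of the perturbation.
\end{theorem}

\end{document}
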